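\documentclass[11pt,reqno]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\PP}{\mathcal P}
\newcommand{\TT}{\mathcal T}
\newcommand{\NN}{\mathcal N}
\newcommand{\bpi}{\bar\pi}
\newcommand{\one}{\mathbf 1}

\title[The Limits of Finite Restriction]{The Limits of Finite Restriction in\\ Gomory and Johnson's Infinite Group Problem:\\ Complete Arrangements and Lattice Triangulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

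\begin{abstract}
A rational continuous piecewise linear cut-generating function can be tested for extremality on a finite group if it has one row. By a theorem of Hildebrand, K\"oppe and Xu, the same holds for two rows over the standard triangulation of the plane. We prove a converse in every dimension. Fix a finite set of rational hyperplane directions in $\R^k$ that is complete, meaning that the periodic piecewise linear functions breaking only along these directions approximate every continuous periodic function. Unless $k=1$, or $k=2$ and there are three directions, extremality and facetness are undecidable for the rational continuous piecewise linear minimal functions with these directions. In the same cases there is a facet whose restriction fails to be extreme on every lattice containing a certain grid. In the plane the threshold lies between three and four directions, however the rational directions are chosen. We also classify the periodic triangulations with vertex set $\Z^k$ over which interpolation from arbitrarily fine grids preserves minimality. Only the standard triangulations of the line and the plane occur, up to unimodular transformations.
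\end{abstract}

\maketitle

\section{Introduction}

The Gomory mixed-integer cut is computed by applying one fixed function to the entries of a row of the simplex tableau. The \emph{infinite group problem} of Gomory and Johnson \cite{GJ} describes the functions that can be used in this way, for any number $k$ of rows. The strongest of them are the \emph{extreme functions} and the \emph{facets}. These are defined by infinitely many conditions, so a systematic search for multi-row cuts needs a reduction to finitely many.

The established reduction fixes a polyhedral complex, takes a function that is piecewise linear over it, and restricts the function to a finite group. This works for one row. Hildebrand, K\"oppe and Xu \cite{HKX} proved that it works for two rows over the standard triangulation, which is cut out by three families of parallel lines. They note that such results are known for no other multi-row complex, and they leave open what is possible for $k\ge3$.

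One may hope that the right complexes have simply not been found yet. We show that there are no others among the hyperplane arrangements that can approximate arbitrary functions. Beyond the two known cases, neither a finite group nor any other algorithm decides extremality.

\subsection{Recent Literature}
For one row, Dey, Richard, Li and Miller \cite{DRLM} characterized extremality by an infinite sequence of finite groups. Basu, Hildebrand and K\"oppe showed that a single finite group suffices \cite{BHK1,survey}. They extended this to the diagonally constrained two-row functions \cite{BHK3}, and that hypothesis was removed in \cite{HKX}. One-row functions that escape the finite theory appear in \cite{BHK1,KZ6}, but they have irrational breakpoints. K\"oppe and Zhou \cite{KZfacets} proved that extreme functions and facets coincide for continuous piecewise linear functions of one row. The $\Z^k$-periodic triangulations with vertex set $\Z^k$ were studied, and enumerated in low dimensions, by Dutour Sikiri\'c and Garber \cite{DG}.

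Our construction uses several known ideas. Filling a function with steep teeth to remove perturbations goes back to the fill-in of \cite{GJ}, and is central to \cite{BHM,LB,KZinject}. Inserting one one-row function into the argument of another is the idea behind the sequential merge of Dey and Richard \cite{DR}. The connection between self-similar functional equations and products of matrices is classical \cite{DL}. The undecidable problem from which we reduce is due to Blondel and Tsitsiklis \cite{BT}.

\subsection{Contributions}
Let $A\subseteq\Z^k$ be a finite spanning set of pairwise nonparallel vectors, and let $\PP_q(A)$ be the complex cut out by the hyperplanes $a\cdot x\in\frac1q\Z$, $a\in A$. Call $A$ \emph{complete} if the continuous periodic piecewise linear functions over these complexes are dense among all continuous periodic functions. The normals of any rational periodic triangulation form a complete set.

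Our main result, Theorem~\ref{thm:main}, concerns the rational continuous piecewise linear minimal functions over the complexes $\PP_q(A)$. For every complete $A$, it shows that the following are equivalent:
\begin{itemize}
\item extremality is decided by restriction to $\frac1q\Lambda$, for one fixed lattice $\Lambda$;
\item every extreme function has an extreme restriction to some lattice containing $\frac1q\Z^k$;
\item extremality is decided by some algorithm;
\item $k=1$, or $k=2$ and $|A|=3$.
\end{itemize}
The positive cases follow from \cite{survey,HKX} by a change of coordinates. What is new is that all other cases fail. The obstruction is a small configuration of directions that we call a \emph{marked book}. Any four directions in the plane form one, so for two rows the classification needs no completeness hypothesis (Corollary~\ref{cor:plane}).

The other half of the finite theory is the passage from a finite group to the infinite one by interpolation. Theorem~\ref{thm:interpolation} classifies the periodic triangulations with vertex set $\Z^k$ for which interpolation from arbitrarily fine grids preserves minimality. The same two cases appear, and the obstruction for $k\ge3$ is the Fano plane.

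\subsection{Outline}
Section~\ref{sec:group} collects definitions and known results. Section~\ref{sec:interpolation} treats interpolation and is not needed later. Section~\ref{sec:books} finds a marked book in every complete set outside the two known cases. Section~\ref{sec:networks} introduces systems of functional equations that we call networks, and can be read without reference to cutting planes. Section~\ref{sec:realization} realizes every network as the perturbation space of a minimal function that uses only the directions of a given marked book. Section~\ref{sec:main} states and proves the main result.

\section{The Infinite Group Problem}\label{sec:group}

\subsection{Minimal functions, extreme functions and facets}
Let $G$ be an abelian group, $S$ a subgroup, and $f\in G\setminus S$. A function $\pi\colon G\to\R_+$ is \emph{valid} for the group problem $R_f(G,S)$ if $\sum_r\pi(r)y(r)\ge1$ for all finitely supported $y\colon G\to\Z_+$ with $\sum_r r\,y(r)\in f+S$. A valid function is \emph{minimal} if no other valid function lies below it, and \emph{extreme} if it is not the average of two distinct valid functions. It is a \emph{facet} if no other valid function gives equality at all the $y$ at which $\pi$ does. The $k$-row problem is $R_f(\R^k,\Z^k)$.

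\begin{theorem}[Gomory and Johnson \cite{GJ}]\label{thm:GJ}
A function $\pi\ge0$ is minimal if and only if it vanishes on $S$, is subadditive, and satisfies $\pi(x)+\pi(f-x)=1$ for all $x$.
\end{theorem}

Write $\Delta\pi(x,y)=\pi(x)+\pi(y)-\pi(x+y)$, and let $E(\pi)$ be the zero set of $\Delta\pi$. A \emph{perturbation} of a minimal function $\pi$ is an $S$-periodic function $\bpi\colon G\to\R$ with $\bpi(f)=0$ and $E(\pi)\subseteq E(\bpi)$. We use the following standard facts; see \cite{survey,BHKM,BHK3}.
\begin{enumerate}
\item[(F1)] Facets are extreme. If a minimal function is the average of two valid functions, then both are minimal.
\item[(F2)] (Facet Theorem) A minimal function $\pi$ is a facet if it is the only minimal $\pi'$ with $E(\pi)\subseteq E(\pi')$.
\item[(F3)] If $G/S$ is finite, a minimal function is extreme if and only if it has no nonzero perturbation.
\item[(F4)] (Interval Lemma) Suppose that continuous functions satisfy $h_1(t)+h_2(t')=h_3(t+t')$ for all $(t,t')$ in a two-dimensional convex polygon. Then they are affine, with a common slope, on the ranges of $t$, $t'$ and $t+t'$, respectively.
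\end{enumerate}

The next lemma is also well known; compare \cite{DR,survey}.

\begin{lemma}\label{lem:pullback}
Let $\Phi\colon G/S\to G'/S'$ be a surjective homomorphism with $\Phi(f)=f'$, and let $\pi$ be minimal for $R_{f'}(G',S')$. Then $\pi\circ\Phi$ is minimal for $R_f(G,S)$, and it is extreme if and only if $\pi$ is.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:GJ}, composition with $\Phi$ preserves minimality. Hence a decomposition of $\pi$ gives one of $\pi\circ\Phi$. Conversely, let $\pi\circ\Phi$ be the average of two minimal functions. Both are nonnegative, so they vanish on $\ker\Phi$. By subadditivity they are constant on its cosets, and they descend to minimal functions with average $\pi$.
\end{proof}

\subsection{Arrangements and piecewise linear functions}
A \emph{direction set} is a finite set $A\subseteq\Z^k\setminus\{0\}$ of pairwise nonparallel vectors that spans $\R^k$. For a positive integer $q$, the hyperplanes $a\cdot x=b$, with $a\in A$ and $b\in\frac1q\Z$, define a polyhedral complex $\PP_q(A)$. A function is \emph{piecewise linear over} a complex if it is affine on each closed cell. In particular, all piecewise linear functions in this paper are continuous.

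\begin{definition}
An \emph{instance over $A$} consists of a positive integer $q$, a point $f\in\frac1q\Z^k\setminus\Z^k$, and a minimal function $\pi$ for $R_f(\R^k,\Z^k)$ that is piecewise linear over $\PP_q(A)$, given by rational values at the vertices.

The set $A$ is \emph{complete} if every continuous $\Z^k$-periodic function is a uniform limit of $\Z^k$-periodic functions, each piecewise linear over some $\PP_q(A)$.
\end{definition}

\begin{example}\label{ex:complete}
Let $\TT$ be a $\Z^k$-periodic triangulation of $\R^k$ with rational vertices. The normals of its $(k-1)$-faces form a complete direction set, because the interpolants of a continuous periodic function over $\frac1n\TT$ converge uniformly to it. The standard triangulation $\PP_q$ of \cite{HKX} is $\PP_q(\{e_1,e_2,e_1+e_2\})$. Adding $e_1-e_2$ gives the criss-cross triangulation. The vectors $e_i$ and $e_i-e_j$ for $i<j$ give the Freudenthal triangulation of $\R^k$.
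\end{example}

The following criterion holds for any number of rows. For one row, see \cite{KZfacets}.

\begin{lemma}\label{lem:lipschitz}
For an instance $\pi$, the following are equivalent: $\pi$ is a facet; $\pi$ is extreme; $\pi$ has no nonzero Lipschitz perturbation.
\end{lemma}

The proof is in the appendix.

\subsection{Restriction to finite group problems}
By Theorem~\ref{thm:GJ}, the restriction of a minimal function to a lattice $\Lambda\supseteq\Z^k\cup\{f\}$ is minimal for $R_f(\Lambda,\Z^k)$. The known results in the other direction are as follows.

\begin{theorem}\label{thm:known}
Let $k\in\{1,2\}$ and $f\in\frac1q\Z^k\setminus\Z^k$. Let $\pi$ be piecewise linear with breakpoints in $\frac1q\Z$ if $k=1$, and over $\PP_q$ if $k=2$.
\begin{enumerate}
\item If $\pi|_{\frac1q\Z^k}$ is minimal, then so is $\pi$ \cite{GJ,BHK3}.
\item If $\pi$ is minimal, then it is extreme if and only if $\pi|_{\frac1{3q}\Z^k}$ is extreme \cite[Theorem~8.6]{survey}, \cite{HKX}.
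\end{enumerate}
\end{theorem}

\section{Triangulations that Preserve Minimality}\label{sec:interpolation}

We first prove a converse to part (1) of Theorem~\ref{thm:known}.

\begin{theorem}\label{thm:interpolation}
Let $\TT$ be a triangulation of $\R^k$ with vertex set $\Z^k$ that is periodic modulo $N\Z^k$, and let $f\in\Q^k\setminus\Z^k$. The following are equivalent.
\begin{enumerate}
\item For infinitely many multiples $q$ of $N$ with $qf\in\Z^k$, interpolation over $\frac1q\TT$ takes every minimal function for $R_f(\frac1q\Z^k,\Z^k)$ to a minimal function for $R_f(\R^k,\Z^k)$.
\item Either $k=1$, or $k=2$ and $\TT$ is the image of $\PP_1$ under a matrix in $GL_2(\Z)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:known} gives (2)~$\Rightarrow$~(1). Assume (1), and let $V(x)$ be the vertex set of the smallest simplex of $\TT$ containing $x$.

\smallskip
\noindent\textbf{Step 1.} \emph{For all $x,y\in\R^k$ and $u\in V(x)$ there is $v\in V(y)$ with $u+v\in V(x+y)$.}

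Suppose that this fails for $x,y,u$. Choose generic points $\xi_1,\xi_2,\xi_3\in\R^k/\Z^k$ with sum $f$. Then the eight points $0,f,\xi_i,f-\xi_i$ are distinct, and no other sum of three of the $\xi_i$ equals $f$. For large $q$ as in (1), translate $x$ (with $u$) and $y$ by vectors of $N\Z^k$ so that $x/q$ and $y/q$ are within $O(1/q)$ of $\xi_1$ and $\xi_2$. The sets
\[
V_1=\tfrac1qV(x),\qquad V_2=\tfrac1qV(y),\qquad V_3=f-\tfrac1qV(x+y)
\]
are then within $O(1/q)$ of $\xi_1,\xi_2,\xi_3$.

Define $\pi$ on $\frac1q\Z^k/\Z^k$ by $\pi(0)=0$, $\pi(u/q)=\frac14$, and $\pi=\frac13$ on the rest of $V_1\cup V_2\cup V_3$. For each of these points $z$ put $\pi(f-z)=1-\pi(z)$, and put $\pi=\frac12$ elsewhere. By Theorem~\ref{thm:GJ}, $\pi$ is minimal provided that $\sum_i\pi(z_i)\ge1$ whenever $z_1+z_2+z_3=f$. This is clear if some $z_i=0$. Otherwise all three values are at least $\frac14$, so it is also clear if one of them is at least $\frac12$. In the remaining case there is one point in each $V_i$. None of them is $u/q$, by our assumption, so the sum is $1$.

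Thus $\pi$ is minimal. But its interpolant satisfies $\pi(x/q)+\pi(y/q)<\frac23=\pi((x+y)/q)$, contrary to (1).

\smallskip
\noindent\textbf{Step 2.} \emph{The plane.}

Step~1 with $y=\pm z\in\Z^k$ gives $V(x+z)=V(x)+z$. So $\TT$ is $\Z^k$-periodic. If $k=2$, a triangle of $\TT$ contains no lattice points besides its vertices, so after a unimodular transformation it is a cell of $\PP_1$. The complement of its translates consists of the other cells of $\PP_1$. Hence $\TT=\PP_1$.

\smallskip
\noindent\textbf{Step 3.} \emph{The case $k\ge3$ is impossible.}

Let $x\in\frac12\Z^k\setminus\Z^k$. Step~1 with $y=x$ shows that $V(x)$ contains two points with midpoint $x$. Hence $V(x)=\{x\pm\frac12v_c\}$, where $v_c$ is an integer vector in the class $c$ of $2x$ modulo $2\Z^k$. Up to sign, $v_c$ depends only on $c$. Applying Step~1 to two such points gives
\begin{equation}\label{eq:fano}
v_{c+c'}=\pm v_c\pm v_{c'}\qquad\text{for distinct nonzero classes }c,c'.
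\end{equation}
Take three classes that are independent modulo $2$, and write $v_i,v_{ij},v_{123}$ for the vectors of these classes and their sums. Then $v_1,v_2,v_3$ are linearly independent. By \eqref{eq:fano} we can choose their signs so that $v_{123}=v_1+v_2+v_3$. Now \eqref{eq:fano} forces $v_{ij}=\pm(v_i+v_j)$ for each pair. These three vectors are linearly independent, whereas \eqref{eq:fano} requires $v_{23}=\pm v_{12}\pm v_{13}$.
\end{proof}

The last computation is a form of the classical fact that the Fano plane has no real representation \cite{Whitney}.

\section{Complete Arrangements and Marked Books}\label{sec:books}

\begin{definition}
A \emph{book} with $m\ge1$ pages consists of pairwise nonparallel vectors $a,b_1,b_1',\dots,b_m,b_m'$ such that $a,b_1,\dots,b_m$ are linearly independent and $b_j'\in\operatorname{span}(a,b_j)$ for all $j$. A \emph{marked book} is a book together with a nonzero vector $d$ in its span that is parallel to none of its vectors.
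\end{definition}

Any four directions in a plane form a marked book with one page. The six normals of the Freudenthal triangulation of $\R^3$ form one with two pages.

\begin{proposition}\label{prop:book}
Let $A$ be a complete direction set in $\R^k$, $k\ge2$. Then $A$ contains a marked book, unless $k=2$ and $|A|=3$.
\end{proposition}

\begin{proof}
Call a two-dimensional subspace \emph{rich} if it contains at least three vectors of $A$. For $a\in A$, let $U_a$ be the span of $a$ and all rich planes containing $a$.

Let $\varphi$ be periodic and piecewise linear over $\PP_q(A)$. Across a $(k-1)$-face with normal $a$, its gradient jumps by a multiple of $a$. So its Hessian, as a distribution, is $\sum_{a\in A}aa^\top\mu_a$. Here $\mu_a$ is a periodic signed measure on the hyperplanes with normal $a$, and its density is constant on each $(k-1)$-face.

Consider a $(k-2)$-face in such a hyperplane. Suppose that only one other hyperplane of the arrangement contains it. The four jumps around the face sum to zero and the two normals are independent, so the density of $\mu_a$ is the same on both sides. If more hyperplanes contain the face, their normals lie in a rich plane through $a$, and the face is parallel to $U_a^\perp$. It follows that $\mu_a$ is invariant under translation by $U_a^\perp$. Hence its Fourier coefficient $\hat\mu_a(\xi)$ vanishes for $\xi\in\Z^k\setminus U_a$.

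Up to a nonzero constant factor, $\xi\xi^\top\hat\varphi(\xi)=\sum_a aa^\top\hat\mu_a(\xi)$. Suppose that $U_a=\R^k$ for at most one $a$. Choose $\xi\in\Z^k$ outside all the proper subspaces $U_a$ and parallel to no vector of $A$. Then $\hat\varphi(\xi)=0$ for all $q$ and all $\varphi$, which contradicts completeness.

So $U_a=\R^k$ for at least two vectors $a$. Through one of them choose $k-1$ rich planes that span $\R^k$. They give a book with $k-1$ pages, and any further vector of $A$ marks it. If there is no further vector, the pages are the only rich planes, and $U_b$ is a plane for every $b\ne a$. This forces $k=2$ and $|A|=3$.
\end{proof}

We now view vectors as linear forms and put a marked book into a normal form. The factor $5$ is chosen for use in Section~\ref{sec:realization}.

\begin{lemma}\label{lem:normal}
Suppose that $A$ contains a marked book. Then there are independent rational linear forms $s,x_1,\dots,x_m$, $m\ge1$, and nonzero rationals $\nu_1,\dots,\nu_m$ such that each of
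\begin{equation}\label{eq:forms}
s,\qquad x_j,\qquad x_j-\nu_js,\qquad d=s+5(x_1+\dots+x_m)
\end{equation}
is parallel to a vector of $A$. Moreover, there is $v\in\prod_j\{0,\nu_j\}$ with
\begin{equation}\label{eq:D}
D:=1+5(v_1+\dots+v_m)\notin\{0,1\}.
\end{equation}
\end{lemma}

\begin{proof}
Write the marker as $d=\delta_0a+\sum_j\delta_jb_j$, and delete the pages with $\delta_j=0$. At least one page remains. Use $a,b_1,\dots,b_m$ as coordinates on $\R^{1+m}$. Consider the $2^m$ points $p$ at which $a=1$ and, for each $j$, one of $b_j,b_j'$ vanishes. They are the vertices of a box, and $d$ is nonconstant along each edge. So $d$ takes at least $m+1$ values on them. If $m=1$, neither value is zero, because $d$ is not parallel to $b_1$ or $b_1'$. In all cases there are vertices $p,p'$ at which $d$ has distinct nonzero values.

Exchange $b_j$ and $b_j'$ where necessary so that all $b_j(p)=0$. In the new expansion of $d$ all $\delta_j$ are nonzero, including $\delta_0=d(p)$. Put $s=\delta_0a$ and $x_j=\delta_jb_j/5$. Then $b_j'$ is parallel to $x_j-\nu_js$ for some $\nu_j\ne0$. In these coordinates $p'/\delta_0=(1,v)$ with $v\in\prod_j\{0,\nu_j\}$, and $D=d(p')/d(p)$.
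\end{proof}

\section{Networks of Functional Equations}\label{sec:networks}

The final step of \cite{HKX} solves linear equations among functions on intervals of equal length, and these split into finite systems. The equations in this section relate intervals of different lengths. Fix a rational $D\notin\{0,1\}$ and put
\[
(\omega_1,\omega_2,\omega_3)=(1,\,-D,\,D-1).
\]
These numbers are nonzero and sum to zero, so their absolute values are not all equal. Hence the multiplicative group $\Omega$ generated by $-1$ and the ratios $\omega_i/\omega_j$ contains arbitrarily small positive numbers.

\subsection{Windows, blocks and links}
A \emph{window} $W$ has a rational \emph{half-length} $L_W$ and a rational \emph{slope} $\kappa_W$. It carries an unknown function $h_W\colon[-L_W,L_W]\to\R$ with $h_W(\pm L_W)=0$. The slopes do not appear in the equations below, but they restrict which equations may be written.

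\begin{definition}
A \emph{network} is a finite set of windows of positive half-length, partitioned into blocks, together with a set of links. There are three kinds of blocks.
\begin{enumerate}
\item A \emph{single block} is one window. It has no equation.
\item A \emph{flat block} consists of three windows with equal half-lengths and equal slopes. Its equation is $h_1(t_1)+h_2(t_2)+h_3(t_3)=0$ whenever $t_1+t_2+t_3=0$.
\item A \emph{bent block} consists of three windows with half-lengths $L|\omega_1|,L|\omega_2|,L|\omega_3|$ and slopes $\kappa-\eta D,\ \kappa-\eta,\ \kappa$, where $0<\eta<\frac15$. Its equation is
\[
h_1(\omega_1t)+h_2(\omega_2t)+h_3(\omega_3t)=0\qquad(|t|\le L).
\]
\end{enumerate}
A \emph{link} joins two windows $W,W'$ of equal slope in different blocks, and has a rational \emph{offset} $o$ with $|o|\le L_W+L_{W'}$. Its equation is $h_W(t)+h_{W'}(t')=0$ whenever $t+t'=o$. Two blocks are joined by at most one link. A \emph{solution} is a family $(h_W)$ satisfying all equations. No regularity is assumed unless stated.
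\end{definition}

By (F4), a Lipschitz solution is affine on each window of a flat block, and therefore zero there.

\subsection{Imposing linear equations}
A \emph{port} is a triple $(W,c,\ell)$, where $c$ and $\ell\ne0$ are rational and $|c|+|\ell|\le L_W$. It has \emph{scale} $\ell$ and \emph{carries} the function $H(t)=h_W(c+\ell t)$ on $[-1,1]$.

We say that a condition on the solutions of a network $\NN$ \emph{can be imposed} if one can compute a larger network $\NN'$ with two properties. First, every solution of $\NN$ satisfying the condition extends to a solution of $\NN'$. Second, restriction is a bijection from the Lipschitz solutions of $\NN'$ to the Lipschitz solutions of $\NN$ satisfying the condition.

\begin{lemma}\label{lem:impose}
Let $H_1,\dots,H_n$ be carried by ports whose scales lie in one coset of $\Omega$, and let $r_1,\dots,r_n$ be nonzero rationals. The condition that $\sum_ir_iH_i=0$ and all $H_i(\pm1)=0$ can be imposed.
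\end{lemma}

\begin{proof}
We first treat $H_2=\pm H_1$, by building a chain of new blocks from the first port to the second. Describe the current end of the chain by its function, scale and slope $(H,\ell,\kappa)$. We use two kinds of steps.

A \emph{link step} from the port $(W,c,\ell)$ adds a window $W'$ of half-length $|\ell|$ and slope $\kappa$, linked to $W$ with offset $c$. It forces $H(\pm1)=0$, and the port $(W',0,-\ell)$ carries $-H$. Its effect is
\[
(H,\ell,\kappa)\longmapsto(-H,-\ell,\kappa).
\]
An \emph{$(i,j)$-step} is a link step in which $W'$ is the $i$th window of a new bent block, with $L=|\ell/\omega_i|$ and any rational $\eta\in(0,\frac15)$. The window with index different from $i,j$ is linked, with offset $0$, to a new flat block of the same half-length and slope. We extend solutions by zero on that window and on the flat block; for Lipschitz solutions this is forced. The chain continues from the $j$th window, and the effect is
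\[
(H,\ell,\kappa)\longmapsto\bigl(H,\ -\ell\omega_j/\omega_i,\ \kappa+\eta(\chi_i-\chi_j)\bigr),\qquad \chi=(D,1,0).
\]

The steps $(1,2),(2,3),(3,1)$ together replace $(H,\ell)$ by $(H,-\ell)$. With link steps, we can therefore reach either of $\pm H$ at any scale in $\Omega\ell$. The steps $(2,3),(3,2)$ with parameters $\eta,\eta'$ keep $H$ and $\ell$, and add $\eta-\eta'$ to the slope. By repeating them we can reach any rational slope. So we can arrive at $\mp H_1$, with the slope of the second port and the negative of its scale. One more link to that port gives $H_2=\pm H_1$. If the chain has at least two blocks, no pair of blocks is linked twice.

Next, $\pm H_1\pm H_2\pm H_3=0$ is imposed by chaining the three ports to the windows of a new bent block, and $H_1=0$ by chaining to a new flat block. For a general equation, clear denominators and write it as a sum of terms $\pm H_i$. Store the successive partial sums in new single blocks, and set the last one to zero.
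\end{proof}

\subsection{Products of matrices}
For square matrices $M_1,M_2$ and a word $w=w_1\cdots w_n$ over $\{1,2\}$, write $M_w=M_{w_1}\cdots M_{w_n}$.

\begin{theorem}[Blondel and Tsitsiklis \cite{BT}]\label{thm:BT}
It is undecidable whether, for a given pair of rational square matrices, the set of all products $M_w$ is bounded.
\end{theorem}

\begin{proposition}\label{prop:matrices}
From rational $r\times r$ matrices $M_1,M_2$ one can compute a network with the following properties.
\begin{enumerate}
\item It has a solution that is nonzero at a rational point.
\item It has a nonzero Lipschitz solution if and only if the products $M_w$ are bounded.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $\varrho\in\Omega$ with $0<\varrho<\frac12$. Put
\[
S_1(t)=\varrho t-(1-\varrho),\qquad S_2(t)=\varrho t+(1-\varrho),\qquad J=[2\varrho-1,\,1-2\varrho].
\]
Thus $J$ is the gap between the two images of $[-1,1]$. Consider the following system for $X\colon[-1,1]\to\R^{r\times r}$:
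\begin{equation}\label{eq:system}
X(\pm1)=0,\qquad X\circ S_i=\varrho M_iX\quad(i=1,2),\qquad X(t)\in\R I\quad(t\in J).
\end{equation}
It implies that $X$ vanishes at the ends of $J$. Represent the entries of $X$ by single blocks. The second condition relates ports of scales $1$ and $\varrho$, and the third relates ports of scale $1-2\varrho$. So \eqref{eq:system} can be imposed, by Lemma~\ref{lem:impose}, and it suffices to prove both claims for \eqref{eq:system}.

Let $S_w=S_{w_1}\circ\dots\circ S_{w_n}$, the empty word included. The intervals $S_w(J)$ have disjoint interiors and dense union. A solution with $X=\varphi I$ on $J$ satisfies
\begin{equation}\label{eq:gaps}
X(S_wt)=\varrho^{|w|}\varphi(t)M_w\qquad(t\in J).
\end{equation}
Since $S_w$ contracts by $\varrho^{|w|}$, the Lipschitz constant of $X$ on $S_w(J)$ is that of $\varphi$ times the norm of $M_w$. If $X$ is Lipschitz and nonzero, then $\varphi\ne0$ by density, so the $M_w$ are bounded.

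Conversely, take $\varphi(t)=1-2\varrho-|t|$. Define $X$ by \eqref{eq:gaps}, and by zero on the remaining Cantor set. This solves \eqref{eq:system}, and $X(0)\ne0$. It is Lipschitz if the $M_w$ are bounded.
\end{proof}

\section{Networks as Spaces of Perturbations}\label{sec:realization}

\begin{theorem}[Realization]\label{thm:realization}
Let the direction set $A$ contain a marked book, and let $D$ be as in Lemma~\ref{lem:normal}. From a network $\NN$ with parameter $D$ one can compute an instance $\pi$ over $A$ with the following properties.
\begin{enumerate}
\item $\pi$ is extreme if and only if $\NN$ has no nonzero Lipschitz solution.
\item If $\NN$ has a solution that is nonzero at a rational point, then $\pi$ has a perturbation that is nonzero at a rational point.
\end{enumerate}
\end{theorem}

The proof occupies this section. We work in the coordinates $z=(s,x)\in\R\times\R^m$ of Lemma~\ref{lem:normal}, modulo the lattice $Q\Z\times\Z^m$. Here $Q$ is a large integer with $Q+m$ odd. We take $f=(\frac Q2,\frac12\one)$, so that $d(f)\equiv\frac12\pmod1$. We write $\|t\|$ for the distance from $t$ to $\Z$, $|\cdot|_1$ for the $\ell_1$-norm, and $t^+=\max(t,0)$.

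Our function has the form
\begin{equation}\label{eq:pi}
\pi(s,x)=g(s)+\sum_{j=1}^m\|u_j\|+\frac1{10}\|d\|,\qquad u_j=x_j-\gamma_j(s).
\end{equation}
The functions $g\colon\R/Q\Z\to\R_+$ and $\gamma\colon\R/Q\Z\to\R^m/\Z^m$ will be piecewise linear with rational data. For a large constant $T$ they will satisfy
\begin{equation}\label{eq:sym}
\begin{gathered}
g(0)=0,\qquad \gamma(0)=0,\qquad \gamma_j'\in\{0,\nu_j\},\\
g(\tfrac Q2-s)=6T-g(s),\qquad \gamma(\tfrac Q2-s)=-\gamma(s).
\end{gathered}
\end{equation}
Then $\pi$ breaks only along the directions \eqref{eq:forms}, and $\pi(z)+\pi(f-z)=\pi(f)=6T+\frac m2+\frac1{20}$. We divide by $\pi(f)$ only at the end.

The last two terms of \eqref{eq:pi} will force perturbations to depend on $s$ alone. They will also produce the equations of the bent blocks. The windows will be the floors of deep valleys of $g$.

\subsection{Minimizing over a fiber}
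A \emph{triple} consists of points $z^1,z^2,z^3$ whose sum is $f$ modulo the lattice. Its \emph{slack} is $\sum_i\pi(z^i)-\pi(f)$, which equals $\Delta\pi(z^1,z^2)$ by symmetry. A triple is \emph{tight} if its slack is zero. We write $s_i,u_j^i,d^i$ for the values of $s,u_j,d$ at $z^i$. Define the \emph{phase}
\[
\lambda(s)=s+5\sum_j\gamma_j(s)\pmod 1,\qquad\text{so that}\qquad d=\lambda(s)+5\sum_ju_j.
\]

\begin{lemma}\label{lem:fiber}
Fix $s_1,s_2,s_3$ with sum $\frac Q2$ modulo $Q$. Let $\Gamma\in[0,1)^m$ represent $\frac12\one-\sum_i\gamma(s_i)$, and let $\lambda_i\in[0,1)$ represent $\lambda(s_i)$. Assume one of the following, and define $p$ accordingly.
\begin{enumerate}
\item[(a)] $\Gamma\in[\frac15,\frac12]^m$, and $p=0$.
\item[(b)] All $\Gamma_j>0$, $\sum_j\Gamma_j\le\frac1{25}$, $\lambda_1,\lambda_2\le\frac3{10}$, and $p=(\lambda_1+\lambda_2-\frac12)^+$.
\end{enumerate}
Then the least slack of a triple over $(s_1,s_2,s_3)$ is
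\begin{equation}\label{eq:slack}
\sum_ig(s_i)-6T+\sum_j\bigl(\Gamma_j-\tfrac12\bigr)+\frac p5.
\end{equation}
It is attained by a triple with $\sum_i\|u_j^i\|=\Gamma_j$ for all $j$ and $\sum_i\|d^i\|=\frac12+2p$.
\end{lemma}

\begin{proof}
The only conditions on the variables are $\sum_iu_j^i\equiv\Gamma_j\pmod1$, and they imply $\sum_id^i\equiv\frac12$. Hence $N_j:=\sum_i\|u_j^i\|\ge\Gamma_j$ and $\sum_i\|d^i\|\ge\frac12$.

(a) Choose $t\in[0,\frac15]$ with $\lambda_1+5t\in\Z$, and take $u^1=te_1$, $u^2=0$, $u^3=\Gamma-te_1$. Then $d^1\equiv0$, and all the lower bounds are attained.

(b) We first move each vector $(u_j^1,u_j^2,u_j^3)$ to a nonnegative vector with sum $\Gamma_j$, through an $\ell_1$-distance of at most $2(N_j-\Gamma_j)$. Represent its entries in $[-\frac12,\frac12]$. If they sum to $\Gamma_j$, set the negative entries to zero and scale down the others; the distance is $N_j-\Gamma_j$. Otherwise $N_j\ge1-\Gamma_j\ge3\Gamma_j$, and every admissible target is within $N_j+\Gamma_j\le2(N_j-\Gamma_j)$.

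This move lowers $N_j$ by $N_j-\Gamma_j$. It raises $\frac1{10}\sum_i\|d^i\|$ by at most $\frac5{10}\cdot2(N_j-\Gamma_j)$. So the minimum is attained with all $u^i\ge0$ and $\sum_iu^i=\Gamma$. For such points $d^i=\lambda_i+5\sum_ju_j^i\in[0,\frac12]$ for $i=1,2$. Therefore
\[
\sum_i\|d^i\|=d^1+d^2+\bigl|\tfrac12-d^1-d^2\bigr|=\tfrac12+2\bigl(d^1+d^2-\tfrac12\bigr)^+,
\]
and this is least when $u^1=u^2=0$.
\end{proof}

The kink of $p$ in case (b) is the key to the construction. If $\lambda$ has derivatives $D$ and $1$ near $s_1$ and $s_2$, the kink runs in the direction $(\omega_1,\omega_2,\omega_3)$. Along it all three arguments move, which does not happen along an edge of the subadditivity diagram of a one-row function.

\subsection{Construction of the function}\label{sec:construction}
Scaling all half-lengths and offsets by a common factor does not affect the problem. So we assume
\begin{equation}\label{eq:small}
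L_W\bigl(|v|_1+|D|+1\bigr)\le\frac1{200m}\qquad\text{for all }W.
\end{equation}
The \emph{velocity} $v_W$ is the vector $v$ of \eqref{eq:D} if $W$ is the first window of a bent block, and zero for every other window.

\smallskip
\noindent\textbf{Step 1: Auxiliary points.}
A \emph{point} is a window of half-length zero and slope zero. We add three kinds of them.
\begin{itemize}
\item For each window $W$ of $\NN$ and each sign, add a single block consisting of a point, and link it to $W$ with offset $\pm L_W$. We call these links \emph{pins}. They need not join equal slopes.
\item Add $m+2$ \emph{calibration blocks} $C_1,\dots,C_{m+2}$ of three points each.
\item For each link, pins included, add a \emph{link point}. It belongs to no block.
\end{itemize}
A \emph{constraint} is either a block of three windows, with offset $o=0$, or the two ends of a link followed by its link point, with the offset of the link. To each constraint we attach the data in Table~\ref{tab:data}. Every window receives a single base position, and the base positions in each constraint sum to $\frac12$ modulo $1$.

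\begin{table}[ht]
\begin{tabular}{lllcc}
\toprule
Constraint & Base positions & $\Gamma^0$ & $\lambda^0$ & $p^0$\\
\midrule
flat block or link of $\NN$ & $1/6,\ 1/6,\ 1/6$ & $\one/3$ & -- & $0$\\
bent block & $1/6,\ 1/6,\ 1/6$ & $\one/(100m)$ & $1/4$ & $0$\\
pin & $1/6,\ -1/3,\ -1/3$ & $\one/3$ & -- & $0$\\
$C_j$, $j\le m$ & $-1/6,\ -1/6,\ -1/6$ & $\one/3-e_j/12$ & -- & $0$\\
$C_{m+1}$ & $-1/6,\ -1/6,\ -1/6$ & $\one/(100m)$ & $3/10$ & $1/10$\\
$C_{m+2}$ & $-1/2,\ -1/2,\ -1/2$ & $\one/3$ & -- & $0$\\
\bottomrule
\end{tabular}
\medskip
\caption{Data of the constraints. In a pin, the window of $\NN$ is listed first.}
\label{tab:data}
\end{table}

We can prescribe the sum of a quantity over the three windows of every constraint, by solving for its value at the last window. Blocks are treated first and links afterwards. In this way choose rationals $y_W$ such that, for every constraint,
\begin{equation}\label{eq:levels}
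y_{W_1}+y_{W_2}+y_{W_3}=\sum_j\bigl(\tfrac12-\Gamma_j^0\bigr)-\kappa_{W_1}o-\frac{p^0}5.
\end{equation}

\smallskip
\noindent\textbf{Step 2: Positions.}
The following genericity statement is proved in the appendix.

\begin{lemma}\label{lem:positions}
One can compute rationals $\xi_W$, each within $\frac1{100}$ of the base position of $W$, with the same sum as the base positions in every constraint, such that the following hold modulo $1$.
\begin{enumerate}
\item The numbers $0$, $\frac12$, $\xi_W$ and $\frac12-\xi_W$ are all distinct.
\item If $\xi_W+\xi_{W'}+\xi_{W''}\equiv\frac12$, with repetitions allowed, then $W,W',W''$ form a constraint.
\end{enumerate}
\end{lemma}

Put $B=1+|\nu|_1+\max_W|\kappa_W|$ and $K=4B$. Put $Y=B+\max_W|y_W|$, and choose a rational $T>2Y+m+2$. The \emph{center} of $W$ is $c_W=Q\xi_W$, except that a link point has center $Q\xi_W-o$.

By Lemma~\ref{lem:positions} we can take $Q$ so large that two things hold on the circle $\R/Q\Z$. First, the points $0,\frac Q2,\pm\frac Q4,c_W,\frac Q2-c_W$ are more than $2T+\sum_j1/|\nu_j|$ apart. Second, if three numbers $c_{W_i}+t_i$ with $|t_i|\le T$ sum to $\frac Q2$ modulo $Q$, then the $W_i$ form a constraint and $t_1+t_2+t_3=o$.

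Now choose rational vectors $\gamma_W$ with $\sum_i\gamma_{W_i}=\frac12\one-\Gamma^0$ in every constraint. In a block with an entry $\lambda^0$, we first choose $\gamma_{W_1}$ and $\gamma_{W_2}$ so that $c_{W_i}+5\,\one\cdot\gamma_{W_i}\equiv\lambda^0\pmod1$.

\smallskip
\noindent\textbf{Step 3: The functions $g$ and $\gamma$.}
On the \emph{origin zone} $|s|\le3T/K$, put $g(s)=K|s|$ and $\gamma=0$. For each window and $|t|\le L_W$, put
\begin{equation}\label{eq:window}
g(c_W+t)=2T+y_W+(\kappa_W+\one\cdot v_W)\,t,\qquad\gamma(c_W+t)=\gamma_W+t\,v_W.
\end{equation}
On both sides of this interval, let $g$ rise away from it at rate $K$, with $\gamma$ constant, until $g=3T$. The resulting interval is the \emph{valley} of $W$. It lies within distance $T$ of $c_W$. Define $g$ and $\gamma$ by \eqref{eq:sym} on the mirror images of the origin zone and the valleys under $s\mapsto\frac Q2-s$. At the fixed points $\pm\frac Q4$ put $g=3T$ and $\gamma=0$.

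The remaining gaps come in mirror pairs. Each has $g=3T$ at both ends and length at least $\sum_j1/|\nu_j|$. So the prescribed end values of $\gamma$ can be joined in $\R^m/\Z^m$ by a rational path with $\gamma_j'\in\{0,\nu_j\}$. Do this on one gap of each pair, and cut the gap into rational intervals of length at most $1/K$ on which $\gamma'$ is constant. We call these intervals \emph{teeth}. On each tooth, let $g$ rise from $3T$ at rate $K-|\gamma'|_1$ on the first half, and fall at the same rate on the second half. The mirror gap and its teeth are defined by \eqref{eq:sym}.

Call $s$ \emph{live} if $s$ or $\frac Q2-s$ lies in an open interval $(c_W-L_W,c_W+L_W)$. Apart from finitely many points, we have
\begin{equation}\label{eq:speed}
|g'|+|\gamma'|_1\le K,\qquad\text{with equality exactly at the points that are not live.}
\end{equation}
Also $g\ge2T-Y$ in the valleys, and $g\ge3T-1$ outside the valleys and the origin zone.

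\subsection{Minimality and tight triples}
For a family $(h_W)$ of functions vanishing at the ends of their windows, define $h$ on $\R/Q\Z$ by
\begin{equation}\label{eq:extension}
h(c_W+t)=h_W(t),\qquad h(\tfrac Q2-c_W-t)=-h_W(t),\qquad h(s)=0\ \text{ if $s$ is not live}.
\end{equation}

\begin{lemma}\label{lem:minimal}
The function $\pi/\pi(f)$ is minimal. Moreover:
\begin{enumerate}
\item Let $W_1,W_2,W_3$ be a constraint, $|t_i|\le L_{W_i}$ and $\sum_it_i=o$. For a bent block, there is a tight triple over $(c_{W_i}+t_i)_i$ exactly when $t$ is a multiple of $\omega$. For every other constraint there always is one.
\item For every solution of $\NN$, the function $(s,x)\mapsto h(s)$ is a perturbation.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with (1). Here $\Gamma=\Gamma^0-\sum_it_iv_{W_i}$. By \eqref{eq:small}, Lemma~\ref{lem:fiber}(b) applies to bent blocks and to $C_{m+1}$, and Lemma~\ref{lem:fiber}(a) applies to the other constraints. Substitute \eqref{eq:window} and \eqref{eq:levels} into \eqref{eq:slack}. The velocities cancel, and the least slack is
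\[
\sum_i\kappa_{W_i}t_i-\kappa_{W_1}o+\frac{p-p^0}5.
\]
This is zero unless the constraint is a bent block. For a bent block, $\lambda_1=\frac14+Dt_1$ and $\lambda_2=\frac14+t_2$. The least slack is then
\[
\tfrac15(Dt_1+t_2)^+-\eta\,(Dt_1+t_2).
\]
As $0<\eta<\frac15$, this is nonnegative, and it vanishes exactly when $Dt_1+t_2=0$. This proves (1).

We now show that every triple has nonnegative slack, and that $\sum_ih(s_i)=0$ for every tight triple. Since $h(\frac Q2-s)=-h(s)$, this proves minimality and (2).

\smallskip
\noindent\textbf{Case 1.} \emph{Some $s_i$, say $s_1$, lies in the origin zone.}

Then $g(s_1)=K|s_1|$ and $\gamma(s_1)=0$. By the triangle inequality for $\|\cdot\|$,
\[
\Delta\pi(z^1,z^2)\ \ge\ K|s_1|-\Bigl|\int_{s_2}^{s_2+s_1}\bigl(|g'|+|\gamma'|_1\bigr)\Bigr|\ \ge\ 0.
\]
If the triple is tight, \eqref{eq:speed} shows that $s_1=0$ or that neither $s_2$ nor $s_1+s_2$ is live. In both cases $h(s_1)+h(s_2)=h(s_1+s_2)=-h(s_3)$.

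\smallskip
\noindent\textbf{Case 2.} \emph{No $s_i$ lies in the origin zone, and some $s_i$ lies in no valley.}

The slack is at least $(3T-1)+2(2T-Y)-\pi(f)$, which is positive by the choice of $T$.

\smallskip
\noindent\textbf{Case 3.} \emph{Each $s_i=c_{W_i}+t_i$ lies in the valley of a window $W_i$.}

By the choice of $Q$, the windows form a constraint and $\sum_it_i=o$. Let $\varepsilon=\sum_i(|t_i|-L_{W_i})^+$. Move each $t_i$ to the nearest point of $[-L_{W_i},L_{W_i}]$. This lowers $\sum_ig(s_i)$ by $K\varepsilon$. Since $|o|\le\sum_iL_{W_i}$, we can restore the sum $o$ by moving inside these intervals through a total distance of at most $\varepsilon$. This raises $\sum_ig(s_i)$ by at most $B\varepsilon$. If the $x$-coordinates are kept fixed, the other terms of the slack change by at most $2B\varepsilon$ in all.

The new triple has nonnegative slack by the proof of (1). So the original slack is at least $(K-3B)\varepsilon=B\varepsilon$. A tight triple thus has $\varepsilon=0$. By (1), the identity $\sum_ih(s_i)=0$ is then an equation of $\NN$, or, for pins and calibration blocks, has all its terms zero.
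\end{proof}

\subsection{There are no other Lipschitz perturbations}
In the next two lemmas, $\bpi$ is a periodic Lipschitz function with $E(\pi)\subseteq E(\bpi)$. We do not assume $\bpi(f)=0$, so $\pi$ itself is an example. Note that $\bpi(0)=0$, that $\bpi(z)+\bpi(f-z)=\bpi(f)$, and that $\sum_i\bpi(z^i)=\bpi(f)$ for every tight triple.

\begin{lemma}\label{lem:fibers}
There are constants $\alpha_1,\dots,\alpha_m,\beta$ and a Lipschitz function $h$ on $\R/Q\Z$ such that
\begin{equation}\label{eq:form}
\bpi=h(s)+\sum_j\alpha_j\|u_j\|+\beta\|d\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $e_j$ denote the unit vector of the coordinate $x_j$. Take a point $z$ with $u_j,d\notin\frac12\Z$, and let $\sigma,\tau\in\{\pm1\}$ be the derivatives of $\|\cdot\|$ at $u_j$ and at $d$. The linear pieces of $\|\cdot\|$ have length $\frac12>\frac25$. So for $z'=z$ or $z'=z-\frac\sigma5e_j$, the values of $u_j$ at $z'$ and at $z'+\frac\sigma5e_j$ lie in the interior of the same piece. The values of $d$ at these two points agree modulo $1$. Consequently
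\[
\bigl(z'+re_j,\ (\tfrac\sigma5+\tau t)e_j\bigr)\in E(\pi)\qquad\text{for small $|r|$ and small $t\ge0$},
\]
because each term of \eqref{eq:pi} is additive at this pair. By (F4), $\partial_{x_j}\bpi(z)$ exists and equals the one-sided derivative of $r\mapsto\bpi(re_j)$ at $\frac\sigma5$, on the side $\tau$. So it depends only on $j,\sigma,\tau$, and we can write
\[
\partial_{x_j}\bpi=a_j+b_j\sigma\tau+\alpha_j\sigma+5\beta_j\tau.
\]

Integrate over one period of a line in the direction $e_j$. On this line $d=5u_j+\phi$ for a constant $\phi$. The functions $\sigma$ and $\tau$ have mean zero, and $\sigma\tau$ has mean $\frac25(\|\phi+\frac12\|-\|\phi\|)$. So periodicity gives
\[
a_j+\tfrac25b_j\bigl(\tfrac12-2\|\phi\|\bigr)=0.
\]
Since $\lambda(s)=s$ near $0$, all small values of $\phi$ occur. Hence $a_j=b_j=0$.

The function $\bpi-\sum_j\alpha_j\|u_j\|-\beta_1\|d\|$ is now independent of $x_1$. Its derivative in $x_j$ is $5(\beta_j-\beta_1)\tau$, and $\tau$ changes sign under translation by $\frac1{10}e_1$. So $\beta_j=\beta_1$, and the function depends only on $s$.
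\end{proof}

\begin{lemma}\label{lem:rigid}
We have $\bpi=\mu\pi+h(s)$, where $\mu\in\R$ and $h$ is obtained by \eqref{eq:extension} from a Lipschitz solution of $\NN$.
\end{lemma}

\begin{proof}
Write $\bpi$ as in \eqref{eq:form}. Then $h(0)=0$.

\smallskip
\noindent\textbf{Step 1: Points that are not live.}
Let $s$ be such a point at which $g,\gamma,h$ are differentiable, and let $\varsigma$ be the sign of $g'(s)$. Choose $x$ so that, as $s$ moves in the direction $\varsigma$, each $\|u_j\|$ grows at rate $|\gamma_j'|$ and $\|d\|$ grows at rate $1$. This is possible: the first conditions confine each $u_j$ at most to an interval of length $\frac12$, over which $d$ runs through a full period.

By \eqref{eq:speed}, we have $((s,x),(\varsigma t,0))\in E(\pi)$ for small $t>0$. For $\bpi$ this says that
\[
h(s+\varsigma t)-h(s)+t\sum_j\alpha_j|\gamma_j'(s)|=h(\varsigma t).
\]
Hence the limits $H_\pm=\lim_{t\downarrow0}h(\pm t)/t$ exist. For $\pi$ itself both equal $K$. After subtracting a multiple $\mu\pi$ from $\bpi$, we may therefore assume $H_+=-H_-=:\theta$. Then
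\begin{equation}\label{eq:hprime}
h'=\theta-\operatorname{sgn}(g')\sum_j\alpha_j|\gamma_j'|\qquad\text{at almost every point that is not live.}
\end{equation}
The last term has integral zero over each tooth, and it vanishes at the other points that are not live. Live points occur only near $\frac Q6$ and $\frac Q3$ modulo $Q$, so there are none in $I=[-\frac35Q,\frac1{10}Q]$. It follows that $h(s)=\theta s$ for every $s\in I$ that is not interior to a tooth. This applies to $-\frac Q2$ and to the centers of the calibration points.

\smallskip
\noindent\textbf{Step 2: Calibration.}
For each calibration block, take the minimizing triple of Lemma~\ref{lem:fiber}. It is tight by Lemma~\ref{lem:minimal}(1), and it gives
\[
\theta\Bigl(c_{W_1}+c_{W_2}+c_{W_3}+\frac Q2\Bigr)+\sum_j\alpha_j\bigl(\Gamma_j^0-\tfrac12\bigr)+2\beta p^0=0.
\]
The coefficient of $\theta$ is zero for $C_1,\dots,C_{m+1}$, and $-Q$ for $C_{m+2}$. The blocks $C_j$ with $j\le m$ give $\alpha_j+2\sum_l\alpha_l=0$, so $\alpha=0$. Then $C_{m+1}$ gives $\beta=0$, and $C_{m+2}$ gives $\theta=0$. Thus $\bpi=h(s)$, with $h=0$ on $I$. In particular $\bpi(f)=0$, so $h(\frac Q2-s)=-h(s)$.

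\smallskip
\noindent\textbf{Step 3: Windows.}
The two points of a pin have their centers in $I$. So the tight triples of the pins give $h(c_W\pm L_W)=0$ for every window of $\NN$. By symmetry, $h$ also vanishes at the mirror images of these points. By \eqref{eq:hprime}, $h$ is constant between consecutive live intervals, so it vanishes at every point that is not live. Finally, the tight triples of Lemma~\ref{lem:minimal}(1) show that the functions $h_W(t)=h(c_W+t)$ satisfy all equations of $\NN$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realization}]
For a perturbation, $\bpi(f)=0$ forces $\mu=0$ in Lemma~\ref{lem:rigid}. With Lemma~\ref{lem:minimal}, this identifies the Lipschitz perturbations of $\pi/\pi(f)$ with the Lipschitz solutions of $\NN$. By Lemma~\ref{lem:lipschitz}, applied after rescaling $s$, the function is extreme exactly when zero is the only such solution.

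Choose a positive integer $n$ such that $\Phi=n\cdot(s,x_1,\dots,x_m)$ maps $\Z^k$ into $Q\Z\times\Z^m$. The map $\Phi\colon\R^k\to\R^{1+m}$ is surjective. Take a rational preimage of $f$ as the new right-hand side. The function $\pi\circ\Phi/\pi(f)$ breaks along finitely many periodic families of rational hyperplanes, with normals in $A$ by Lemma~\ref{lem:normal}. So it is an instance over $A$ for a computable $q$. Claim (1) follows from Lemma~\ref{lem:pullback}. Claim (2) follows by composing the perturbation of Lemma~\ref{lem:minimal}(2) with $\Phi$.
\end{proof}

\section{Proof of main result}\label{sec:main}

\begin{theorem}[Main Result]\label{thm:main}
Let $A$ be a complete direction set in $\R^k$. The following are equivalent.
\begin{enumerate}
\item Either $k=1$, or $k=2$ and $|A|=3$.
\item There is a lattice $\Lambda\supseteq\Z^k$ such that every instance $(q,f,\pi)$ over $A$ is extreme if and only if its restriction is extreme for $R_f(\frac1q\Lambda,\Z^k)$.
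\item Every extreme instance $(q,f,\pi)$ over $A$ has an extreme restriction to some lattice containing $\frac1q\Z^k$.
\item There is an algorithm that decides whether a given instance over $A$ is extreme.
\end{enumerate}
Statements (2), (3) and (4) fail for every direction set that contains a marked book, whether or not it is complete. The same results hold for facets.
\end{theorem}

\begin{proof}
Facets and extreme functions coincide for finite groups, and for instances by Lemma~\ref{lem:lipschitz}. So it suffices to treat extremality.

\smallskip
\noindent\textbf{Step 1.} \emph{(1) implies (2).}

If $k=1$ and $A=\{a\}$, take $\Lambda=\frac1{3|a|}\Z$ and apply Theorem~\ref{thm:known}. Let $k=2$ and $A=\{a_1,a_2,a_3\}$. Multiplying the $a_i$ by nonzero integers only refines $\PP_q(A)$, so we may assume $a_3=a_1+a_2$. Let $U$ be the matrix with rows $a_1,a_2$. Put $n=|\det U|$, $V=nU^{-1}$ and $\Lambda=\frac13U^{-1}\Z^2$.

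The matrix $V$ is integral. The function $\pi\circ V$ is piecewise linear over the standard triangulation $\PP_{nq}$, with right-hand side $V^{-1}f\in\frac1{nq}\Z^2$. Moreover, $V$ maps $\frac1{3nq}\Z^2$ onto $\frac1q\Lambda$. Now (2) follows from Theorem~\ref{thm:known}(2) and Lemma~\ref{lem:pullback}, the latter applied to both the infinite and the finite groups. Completeness was not used.

\smallskip
\noindent\textbf{Step 2.} \emph{(2) implies (3) and (4).}

The first is immediate. For the second, (F3) reduces extremality on a finite group to linear algebra over $\Q$.

\smallskip
\noindent\textbf{Step 3.} \emph{A marked book excludes (3) and (4), and hence (2).}

Given rational matrices $M_1,M_2$, compute the network of Proposition~\ref{prop:matrices} and then the instance of Theorem~\ref{thm:realization}. The instance is extreme if and only if the products $M_w$ are unbounded. By Theorem~\ref{thm:BT}, (4) fails.

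Now take the $1\times1$ matrices $M_1=M_2=(2)$. The products are unbounded, so the instance is extreme. By Proposition~\ref{prop:matrices}(1) and Theorem~\ref{thm:realization}(2), it nevertheless has a perturbation that is nonzero at a rational point. Replace $q$ by a multiple so that this point lies in $\frac1q\Z^k$. On every lattice containing $\frac1q\Z^k$, the perturbation restricts to a nonzero perturbation. By (F3), (3) fails.

\smallskip
\noindent\textbf{Step 4.} If $A$ is complete and (1) fails, then $A$ contains a marked book by Proposition~\ref{prop:book}. Step~3 then shows that (2), (3) and (4) all fail.
\end{proof}

\begin{corollary}\label{cor:plane}
For an arbitrary direction set $A$ in the plane, each of the statements (2), (3) and (4) holds if and only if $|A|\le3$.
\end{corollary}

\begin{proof}
Four directions form a marked book. A set of at most three directions is contained in a set of exactly three, to which Steps~1 and~2 apply.
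\end{proof}

By Example~\ref{ex:complete}, extremality is thus undecidable over the criss-cross triangulations of the plane, and over the Freudenthal triangulations of $\R^k$ for each $k\ge3$. More generally, fix any rational periodic triangulation of $\R^k$ with $k\ge3$. Extremality is undecidable for the rational piecewise linear minimal functions whose breaks are parallel to its $(k-1)$-faces.

\begin{remark}
Two cases lie outside Theorem~\ref{thm:main}. We do not decide the incomplete direction sets without a marked book in dimension $k\ge3$; an example is a book with two pages. Also, the theorem concerns all functions with prescribed directions. If a triangulation is not itself an arrangement, the functions over its scaled copies form a smaller class. Theorem~\ref{thm:interpolation} settles interpolation for this class when the vertex set is $\Z^k$, but we make no claim about deciding extremality in it.
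\end{remark}

\begin{thebibliography}{99}

\bibitem{BHK1} A.~Basu, R.~Hildebrand, and M.~K\"oppe. Equivariant perturbation in Gomory and Johnson's infinite group problem. I. The one-dimensional case. \emph{Math. Oper. Res.}, 40:105--129, 2015.

\bibitem{BHK3} A.~Basu, R.~Hildebrand, and M.~K\"oppe. Equivariant perturbation in Gomory and Johnson's infinite group problem. III. Foundations for the $k$-dimensional case with applications to $k=2$. \emph{Math. Program.}, 163:301--358, 2017.

\bibitem{survey} A.~Basu, R.~Hildebrand, and M.~K\"oppe. Light on the infinite group relaxation, I and II. \emph{4OR}, 14:1--40 and 107--131, 2016.

\bibitem{BHKM} A.~Basu, R.~Hildebrand, M.~K\"oppe, and M.~Molinaro. A $(k+1)$-slope theorem for the $k$-dimensional infinite group relaxation. \emph{SIAM J. Optim.}, 23:1021--1040, 2013.

\bibitem{BHM} A.~Basu, R.~Hildebrand, and M.~Molinaro. Minimal cut-generating functions are nearly extreme. \emph{Math. Program.}, 172:329--349, 2018.

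\bibitem{BT} V.~D. Blondel and J.~N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. \emph{Systems Control Lett.}, 41:135--140, 2000.

\bibitem{DL} I.~Daubechies and J.~C. Lagarias. Two-scale difference equations II. Local regularity, infinite products of matrices and fractals. \emph{SIAM J. Math. Anal.}, 23:1031--1079, 1992.

\bibitem{DR} S.~S. Dey and J.-P.~P. Richard. Relations between facets of low- and high-dimensional group problems. \emph{Math. Program.}, 123:285--313, 2010.

\bibitem{DRLM} S.~S. Dey, J.-P.~P. Richard, Y.~Li, and L.~A. Miller. On the extreme inequalities of infinite group problems. \emph{Math. Program.}, 121:145--170, 2010.

\bibitem{DG} M.~Dutour Sikiri\'c and A.~Garber. Periodic triangulations of $\Z^n$. arXiv:1810.10911.

\bibitem{GJ} R.~E. Gomory and E.~L. Johnson. Some continuous functions related to corner polyhedra, I and II. \emph{Math. Program.}, 3:23--85 and 359--389, 1972.

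\bibitem{HKX} R.~Hildebrand, M.~K\"oppe, and L.~Xu. Equivariant perturbation in Gomory and Johnson's infinite group problem. IV. The general unimodular two-dimensional case. arXiv:2501.05582.

\bibitem{KZ6} M.~K\"oppe and Y.~Zhou. Equivariant perturbation in Gomory and Johnson's infinite group problem. VI. The curious case of two-sided discontinuous minimal valid functions. arXiv:1605.03975.

\bibitem{KZinject} M.~K\"oppe and Y.~Zhou. All cyclic group facets inject. arXiv:1807.09758.

\bibitem{KZfacets} M.~K\"oppe and Y.~Zhou. Facets, weak facets, and extreme functions of the Gomory--Johnson infinite group problem. arXiv:1911.06199.

\bibitem{LB} T.~M. Lebair and A.~Basu. Approximation of minimal functions by extreme functions. \emph{SIAM J. Optim.}, 28:2518--2540, 2018.

\bibitem{Whitney} H.~Whitney. On the abstract properties of linear dependence. \emph{Amer. J. Math.}, 57:509--533, 1935.

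\end{thebibliography}

\appendix
\section{Postponed Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:lipschitz}]
Facets are extreme by (F1).

Suppose that $\bpi$ is a nonzero Lipschitz perturbation. The function $\Delta\pi$ is periodic and nonnegative, and it is affine on each simplex of some finite triangulation of $[0,1]^{2k}$. On a simplex, it is at least a positive constant times the total barycentric weight of the vertices at which it is positive. Hence $\Delta\pi\ge c\operatorname{dist}(\cdot,E(\pi))$ for some $c>0$. The function $\Delta\bpi$ is Lipschitz and vanishes on $E(\pi)$, so $\pi\pm\varepsilon\bpi$ are subadditive for small $\varepsilon>0$. Being bounded and subadditive, they are nonnegative. They vanish on $\Z^k$, and they are symmetric because $(x,f-x)\in E(\pi)$ and $\bpi(f)=0$. So they are minimal, and $\pi$ is not extreme.

Suppose now that there is no nonzero Lipschitz perturbation. Let $\pi'$ be minimal with $E(\pi)\subseteq E(\pi')$. For $w=\pm e_i$, the function $t\mapsto\pi(tw)$ is linear for small $t\ge0$. So the bounded function $t\mapsto\pi'(tw)$ satisfies Cauchy's equation there, and is linear as well. By subadditivity, $\pi'$ is Lipschitz. Thus $\pi'-\pi$ is a Lipschitz perturbation, and $\pi'=\pi$. By (F2), $\pi$ is a facet.
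\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:positions}]
We assign a linear form $\delta_W$ to each window, using separate variables for each block. A single block receives a variable $a$. A block of three windows receives $a$, $b$ and $-a-b$. The link point of a link with ends $W,W'$ receives $-\delta_W-\delta_{W'}$. The forms then sum to zero in every constraint. They are nonzero and pairwise distinct, because a link joins different blocks and no two links join the same pair.

We claim that a sum of two or three of the forms, with repetitions allowed, vanishes only for a constraint. A combination of the forms within one block vanishes only if it is trivial, or if the block has three windows and their coefficients are equal. This proves the claim when no link point occurs.

Otherwise, expand each link point in terms of the two ends of its link. Suppose that a block is met by one of these links but contains none of the other summands. Then all three of its windows must be met, by three different links. The other ends of these links lie in three different blocks, where nothing cancels them. This is impossible. So every block that is met contains a summand that is not a link point. At least two blocks are met, so there is exactly one link point, and the other two summands are the ends of its link. This proves the claim.

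Choose small rational values of the variables at which none of the following forms vanishes: the $\delta_W$, their differences, their sums of two, and their sums of three outside the constraints. Let $\xi_W$ be the base position of $W$ plus the value of $\delta_W$. All base positions lie in $\frac16\Z$, and we may assume $|\delta_W|<\frac1{100}$. So a congruence violating (1) or (2) would force one of the listed forms to vanish.
\end{proof}

\end{document}
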